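# Towards Understanding the Limits of Learning with Linear Teachers: Gradient Flow Needs as Many Samples as Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Does a neural network that fits linearly separable data also learn the linear rule behind it? Sarussi, Brutzkus and Globerson observed that two-layer Leaky ReLU networks with small initialization collapse to two weight clusters, and hence to a linear decision boundary. They proved this under an assumption on the optimization path. If it held in general, about $d$ samples would suffice at any width. Here we show that without further assumptions no such benefit remains. For $2k$ neurons, dimension $d\ge 40$ and $n$ samples, we construct a noiseless linear teacher on which gradient flow drives the training loss to zero but has test error $\Omega(\min\{1,kd/n\})$. The error can be made arbitrarily close to one. One distribution works for all initialization scales simultaneously, however small. Up to a logarithm, the bound matches the guarantee for an arbitrary network that fits the sample.

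## 1 Introduction

Overparameterized networks are thought to generalize because gradient methods prefer simple solutions. A basic test of this idea is data labeled by a linear teacher. Sarussi et al. (2021) studied this case for a two-layer Leaky ReLU network with a fixed second layer and the cross-entropy loss. They proved that gradient flow converges to a linear decision boundary if it enters, and stays in, a Neural Agreement Regime (NAR), where neurons with the same output sign agree on every training point. They noted that a linear boundary gives a width-independent generalization bound, and asked whether their assumptions can be reduced. This suggests two questions:

- **The Clustering Question:** Is a small enough initialization sufficient for the neurons to form two clusters, or at least a bounded number?
- **The Generalization Question:** Even if the boundary is not linear, does gradient flow learn every linear teacher from fewer samples than the network has parameters?

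We answer both in the negative.

**The Clustering Question:** We give a distribution in constant dimension on which the neurons keep $\Omega(k)$ distinct activation patterns for all time. This holds for an IID sample and at every initialization scale.

**The Generalization Question:** We prove that the worst-case test error of gradient flow is of order $\min\{1,kd/n\}$, up to a factor $\log n$. In particular, in $\mathbb R^{40}$ and for every large $n$, a network of width $O(n)$ can fit the sample and misclassify 99% of the distribution. A network with two neurons, trained on the same sample, has error $O(\log n/n)$.

We make no assumption on the optimization path. The proof follows the trajectory from random initialization to infinite time.

## 2 Related Work

Several works prove that Leaky ReLU networks learn a linear boundary without assuming an NAR. Lyu et al. (2021) show this for symmetric training sets and small initialization, with both layers trained. Frei et al. (2023) show it for nearly orthogonal data, in the model used here. Kou et al. (2023) study gradient descent on such data. Our result shows that linear separability alone cannot replace these conditions.

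The closest negative results are also due to Lyu et al. (2021). They exhibit KKT points and margin maximizers with nonlinear boundaries. They also add three points to a dataset to steer gradient flow to a *linear* classifier with suboptimal margin. We borrow their idea of steering the flow with auxiliary points. In contrast to their examples, we prove that the flow reaches a highly nonlinear classifier from an IID sample, and we obtain a nearly tight bound on its test error.

Brutzkus et al. (2018) prove width-independent generalization bounds for SGD on the hinge loss in terms of the teacher's margin. Our teacher's margin is polynomially small in $kd$, so bounds of this type do not conflict with ours. Safran et al. (2022) prove a bound that depends on neither width nor margin for univariate ReLU networks. We rule out an analogous bound for our model in dimension 40.

Maennel et al. (2018) observed that small initialization drives neurons to finitely many data-dependent directions. Our construction makes these directions numerous. Livni (2024) shows that in stochastic convex optimization, gradient descent can be as inefficient as a worst-case empirical risk minimizer. We reach a similar conclusion for networks with linear teachers, by different means.

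## 3 Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\langle f_j\rangle=\frac1k\sum_{j=1}^k f_j$.

**Data Generating Distribution:** A distribution $\mathcal D$ on $\mathbb R^d\times\{\pm1\}$ has a linear teacher $w^*$ if $y\,w^*\cdot x\ge1$ almost surely. The training set $S$ consists of $n$ IID draws from $\mathcal D$.

**Network Architecture:** Let $\sigma(t)=\max\{t,\alpha t\}$ with $0<\alpha<1$, and fix $v>0$. For $W=(w_1,\dots,w_k,u_1,\dots,u_k)$, the network is
$$N_W(x)=v\sum_{j=1}^k\sigma(w_j\cdot x)-v\sum_{j=1}^k\sigma(u_j\cdot x).$$
Its test error is $\operatorname{err}(W)=\Pr_{\mathcal D}[yN_W(x)\le0]$.

**Training Loss:** We use $L_S(W)=\frac1n\sum_{i}\log(1+e^{-y_iN_W(x_i)})$.

**Optimization Algorithm:** Gradient flow is any locally absolutely continuous curve with $\dot W\in-\partial^\circ L_S(W)$ for almost every $t$, where $\partial^\circ$ is the Clarke subdifferential. We take $W(0)=\rho_0G$, where $G$ has independent standard Gaussian entries and $\rho_0>0$.

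Multiplying the weights by $kv$ and time by $kv^2$ puts the problem in a normalized form, which we use in all proofs. The initialization scale becomes $\rho=kv\rho_0$, the network becomes $N(x)=\langle\sigma(w_j\cdot x)-\sigma(u_j\cdot x)\rangle$, and
$$\dot w_j=\sum_x\lambda_xy_xs_{jx}\,x,\qquad \dot u_j=-\sum_x\lambda_xy_xs'_{jx}\,x,\qquad \lambda_x=\frac{p_x}{1+e^{q_x}}.\tag{1}$$
Here $x$ runs over the distinct sample points, $p_x$ is the frequency of $x$, and $q_x=y_xN(x)$ is its margin. The slopes $s_{jx}\in\partial\sigma(w_j\cdot x)$ and $s'_{jx}\in\partial\sigma(u_j\cdot x)$ lie in $[\alpha,1]$ and are chosen measurably in $t$. We put $|W|^2=\langle\|w_j\|^2+\|u_j\|^2\rangle$.

## 4 Sample Complexity

Our main result is the following.

**Theorem 4.1.** *For every $\alpha\in(0,1)$ and $\beta\in(0,\frac12)$ there is $c>0$ with the following property. Let $d\ge40$, $k\ge1/c$ and $n\ge d/c$. There is a distribution $\mathcal D$ with $\|x\|\le2$ and a linear teacher of norm at most $\sqrt d\,k^{15}$ such that, with probability at least $1-\beta$ over $S$ and $G$, the following hold for all $\rho_0,v>0$ and every gradient flow trajectory:*

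1. *$L_S(W(t))\to0$.*
2. *At every time, the $w$ neurons have at least $c\min\{k,(n/d)^2\}$ distinct sign patterns on $S$. The flow never enters an NAR.*
3. *$\displaystyle\liminf_{t\to\infty}\operatorname{err}(W(t))\ge\min\Big\{1-\beta,\ \frac{c\,kd}{n}\Big\}$.*

A standard counting argument shows that no example can be much worse.

**Proposition 4.2.** *For any $\mathcal D$ and $n\ge2$, with probability at least $1-\beta$, every network that classifies $S$ correctly has error $O\big((kd\log n+\log\frac1\beta)/n\big)$.*

Thus, in the worst case over linear teachers, gradient flow gains at most a logarithmic factor over the guarantee for an arbitrary network that fits the sample.

For comparison, a consistent linear classifier has error $O((d\log n+\log\frac1\beta)/n)$. By Sarussi et al. (2021), this covers the limit of any trajectory that stays in an NAR. Dropping the NAR assumption therefore costs a factor of $k$, up to the logarithm.

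We next outline the proof, which appears in full in the supplementary. We work in $\mathbb R^{40}$ and take orthogonal copies at the end. The distribution has three kinds of points:

- *Splitters* send the $w$ neurons in many different directions (Section 5).
- *Targets* are negative points on a small torus, one for each direction.
- *Anchors* force each neuron's hyperplane to keep all sampled targets on one side.

The hyperplanes then cut off the unsampled targets, which receive the wrong label (Section 6). On the targets, the network behaves like the textbook learner that outputs the convex hull of the observed negative points.

Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$, and may change between occurrences. The integer $M$ below is a multiple of 4 that is sufficiently large in terms of $\alpha$ and $\beta$.

## 5 Weight Splitting at Every Initialization Scale

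### 5.1 The Construction

Write $\mathbb R^{40}=\mathbb R^{36}\oplus\operatorname{span}(e_1,\dots,e_4)$, and divide $\mathbb R^{36}$ into 18 orthogonal planes. In each plane take the $M$ unit vectors at angles $2\pi l/M$. Let $A$ be the set of these $18M$ vectors.

The lines orthogonal to these vectors cut each plane into $M$ open *sectors*. A *cell* is a product of 18 sectors, one from each plane. We identify a cell with the vector $\theta\in\mathbb R^{36}$ whose components are the unit bisectors of its sectors. There are $K=M^{18}$ cells. For $a\in A$ and $\theta\ne\theta'$,
$$\|\theta\|^2=18,\qquad|\theta\cdot a|\ge\frac2M,\qquad\|\theta-\theta'\|\ge\frac4M,\qquad\frac1{|A|}\sum_{a\in A}\sigma'(\theta\cdot a)\,a=\kappa\theta,\tag{2}$$
where
$$\kappa=\frac{1-\alpha}{18M\sin(\pi/M)}\in\Big[\frac{1-\alpha}{18\pi},\frac1{36}\Big].$$
The last identity in (2) holds because the $M$ vectors of a plane sum to zero, while the $M/2$ with $\theta\cdot a>0$ sum to the bisector divided by $\sin(\pi/M)$.

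Set
$$\gamma=\frac1K,\quad\varepsilon=\gamma^6,\quad\delta=\gamma^8,\quad\delta'=\frac{\delta}{\gamma^3+\varepsilon},$$
$$o=\frac{1+\alpha^2}{1-\alpha^2}(e_1+\alpha e_2),\qquad z=e_3+\gamma e_4+\gamma^3o.$$
Each data point is $x=r_x\hat x$, with direction $\hat x$ and scale $r_x$ as follows.

| Type | Direction $\hat x$ | Scale $r_x$ | Label |
|---|---|---|---|
| Splitters | $a+\varepsilon e_1$, for $a\in A$ | each of $1,\delta',\delta$ | $+1$ |
| First anchor | $e_1$ | $\delta$ | $+1$ |
| Second anchor | $e_2$ | $\delta$ | $-1$ |
| Third anchor | $z$ | $\delta'$ | $+1$ |
| Targets | $x_\theta=e_3-\varepsilon\theta$, for each cell $\theta$ | $1$ | $-1$ |

All directions have norm at most 2. Let $w^\circ=e_1-e_2-e_3+\frac2\gamma e_4$. Then $y\,\hat x\cdot w^\circ$ equals $\varepsilon$ for splitters and is at least 1 for the other points. Hence $\gamma^{-14}w^\circ$ is a linear teacher, of norm at most $3K^{15}$.

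**Definition 5.1.** A sample of these points is *regular* if:

- it contains the three anchors and at least one target;
- the splitters have total frequency at least $\beta/8$;
- the ratio of the frequencies of any two splitters is at least $1-M^{-2}$.

### 5.2 Neurons Stay in Their Cells

Let $g_j$ and $h_j$ be the $\mathbb R^{36}$ components of $w_j$ and $u_j$. Let $\theta_j$ be the cell containing $g_j(0)$, which exists almost surely. Call $j$ *good* if
$$|g_j(0)\cdot a|\ge M^{-5}\rho\ \text{ for all }a\in A,\qquad |w_j(0)\cdot e_1|\le M^2\rho.$$

We compare the flow with a reference motion in which all splitters exert equal force. Let $\Phi(h)=|A|^{-1}\sum_a\sigma(h\cdot a)$, a convex function. Put $\tilde g_j(\tau)=g_j(0)+\kappa\tau\theta_j$. Let $\tilde h_j(\tau)$ be the unique solution of $d\tilde h/d\tau\in-\partial\Phi(\tilde h)$ starting at $h_j(0)$. The reference outputs are
$$F_a(\tau)=\big\langle\sigma(\tilde g_j(\tau)\cdot a)-\sigma(\tilde h_j(\tau)\cdot a)\big\rangle.$$

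**Definition 5.2.** The initialization is *regular* if every $\theta_j$ exists and:

- **(I1)** $|W(0)|\le10\rho$.
- **(I2)** At most $20M^{-4}k$ indices are not good, and at least $k/(2M)$ good neurons start in each sector of each plane.
- **(I3)** $|F_a(\tau)-F_{a'}(\tau)|\le M^{-8}(\rho+\tau)$ for all $a,a'\in A$ and $\tau\ge0$.

**Lemma 5.3.** *Goodness and regularity depend only on $G$. If $k\ge K$, the initialization is regular with probability $1-O(1/M)$.*

We run the reference motion on the clock
$$\tau(t)=\int_0^t\sum_{a\in A}\mu_a,\qquad \mu_a=\sum_{r\in\{1,\delta',\delta\}}r\,\lambda_{r(a+\varepsilon e_1)}.$$

**Theorem 5.4.** *Suppose that the sample and the initialization are regular. Then $\tau(t)\to\infty$. For every good $j$ and all $t\ge0$, the number $w_j\cdot(a+\varepsilon e_1)$ has the sign of $\theta_j\cdot a$ for all $a\in A$, and*
$$\|g_j(t)-\tilde g_j(\tau(t))\|\le CM^{-1/2}\big(M^{-5}\rho+M^{-1}\tau(t)\big).$$

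The proof uses a feedback effect. A splitter with a larger output has a smaller loss derivative, so unequal forces tend to reduce the distance to the reference motion. This controls the distance for all time, uniformly in $\rho$.

## 6 On Convergence to a Memorizing Solution

Call a cell $\theta$ *covered* if at least $k/(2K)$ good indices have $\theta_j=\theta$.

**Theorem 6.1.** *Suppose that the sample and the initialization are regular. If $\theta$ is covered and $x_\theta$ is not in the sample, then $N_{W(t)}(x_\theta)>0$ for all large $t$. That is, $x_\theta$ is misclassified.*

We first explain the mechanism. Write
$$\sigma(t)=t+(1-\alpha)(-t)_+.\tag{3}$$
The splitters come in nearly opposite pairs. In the limit, this forces $\langle g_j\rangle$ and every $h_j$ to be almost zero. So on the targets the network is essentially a constant plus the penalty $(1-\alpha)\langle(-w_j\cdot x_\theta)_+\rangle$.

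The third anchor is a positive point very close to the negative targets. Separating them requires large Lagrange multipliers, which push the penalty to zero on a target of minimal margin. The constant is therefore almost zero. The first two anchors ensure that every $w$ neuron is active on the third.

A neuron is pushed only until it is nonnegative on the *sampled* targets. If the target of its own cell is missing from the sample, the neuron stays negative there. The resulting penalty changes the sign of the output.

## 7 Conclusions

We showed that gradient flow on a two-layer Leaky ReLU network can need as many samples as parameters to learn a linear teacher, at every initialization scale. A general theorem on convergence to linear boundaries must therefore assume more than separability and small initialization.

This is a worst-case result. The distribution depends on $\alpha,\beta,d,k,n$, and its points have very different norms. We did not optimize the constants, the dimension 40, or the exponent in the margin. The result concerns gradient flow with a fixed second layer, run to convergence. It makes no claim about SGD, early stopping, or training both layers.

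---

# Supplementary Material

## A Gradient Flow Facts

We use two published results. Both apply because $W\mapsto N_W(x)$ is Lipschitz, positively homogeneous and semialgebraic, so that $L_S$ is definable in the o-minimal structure $\mathbb R_{\exp}$.

- Gradient flow of a locally Lipschitz definable function $f$ satisfies $\frac{d}{dt}f(W)=-\|\dot W\|^2$ almost everywhere (Davis et al., 2020, Lemma 5.2 and Theorem 5.8). In our normalization, $\frac d{dt}L_S=-|\dot W|^2$.
- For a locally Lipschitz, positively homogeneous, definable network, if $nL_S<\log2$ at some time, then $W(t)/\|W(t)\|$ converges (Ji and Telgarsky, 2020, Theorem 3.1).

**Lemma A.1.** *If the sample has a linear teacher, then $L_S(W(t))\to0$ and $W(t)$ converges in direction.*

*Proof.* We use the perceptron potential of Brutzkus et al. (2018). By (1),
$$\frac d{dt}\langle w_j-u_j\rangle\cdot w^*\ge2\alpha\sum_x\lambda_x.$$
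Since $\int_0^\infty|\dot W|^2\le L_S(W(0))$, the function $\sum_x\lambda_x$ is square integrable. It therefore tends to zero along a sequence of times, along which all margins tend to infinity. The loss is monotone, so it tends to zero. The second cited result now applies. ∎

We will often use that $st\le\sigma(t)$ for every $s\in[\alpha,1]$, with equality if $s\in\partial\sigma(t)$.

## B Proof of Lemma 5.3

All conditions are invariant under rescaling, so take $\rho=1$. An index fails to be good with probability at most $18M\cdot M^{-5}+M^{-4}=19M^{-4}$. By symmetry, a good neuron is equally likely to start in each cell. Also $\mathbb E|W(0)|^2=80$. Chebyshev's inequality and a union bound give (I1) and (I2) with probability $1-O(M^8/k)$.

For (I3), consider rotations of a plane by $2\pi/M$ and permutations of the planes. They preserve $\Phi$ and the Gaussian law, and act transitively on $A$. So $\mathbb EF_a(\tau)$ does not depend on $a$.

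On the closure of cell $\theta$, (2) gives $\Phi(h)=\kappa\theta\cdot h\ge\kappa\|h\|/2$. Since $\frac d{d\tau}\frac12\|\tilde h_j\|^2=-\Phi(\tilde h_j)$, the vector $\tilde h_j$ is zero from time $2\|h_j(0)\|/\kappa$ on. Its speed is at most 1. Hence
$$F_a(\tau)=F_a(0)+\kappa\tau\langle\sigma(\theta_j\cdot a)\rangle+\int_0^\tau\langle\psi_j(\tau')\rangle\,d\tau',$$
where the functions $\psi_j$ are IID and $|\psi_j(\tau')|\le\mathbf 1[\|h_j(0)\|\ge\kappa\tau'/2]$. By Minkowski's inequality,
$$\Big\|\sup_{\tau\ge0}\frac{|F_a(\tau)-\mathbb EF_a(\tau)|}{1+\tau}\Big\|_{L^2}\le\frac C{\sqrt k}+\frac1{\sqrt k}\int_0^\infty\Pr\big[\|h_1(0)\|\ge\kappa\tau'/2\big]^{1/2}d\tau'\le\frac C{\sqrt k}.$$
Chebyshev's inequality and a union bound over $a$ show that (I3) fails with probability $O(M^{17}/k)=O(1/M)$. ∎

## C Proof of Theorem 5.4

Let $Y(t)=\int_0^t\sum r_x\lambda_x$, where the sum is over the anchors and sampled targets. Put $R=\rho+\tau$ and $T=R+Y$. Each neuron moves by at most $2(\tau+Y)$. So $|W|\le CT$, and $N$ is $CT$-Lipschitz in its input.

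Combining the three scales of each splitter in (1) gives
$$\dot g_j=\sum_a\mu_as_{ja}\,a+O(\varepsilon\dot Y),\qquad\dot h_j=-\sum_a\mu_as'_{ja}\,a+O(\varepsilon\dot Y),\tag{4}$$
where $s_{ja}$ and $s'_{ja}$ are slopes at the input $a+\varepsilon e_1$. We first show that the error terms have a small cumulative effect.

**Lemma C.1.** *At all times $T\le C\gamma^{-2}R$. Moreover, $\tau\to\infty$.*

*Proof.* Fix $t$. Let $H_r=r^{-1}\log(1+r^2t)$, and let $H$ be the largest $H_r$ over $r\in\{1,\delta',\delta\}$.

By (4), on $[0,t]$ we have $N(a+\varepsilon e_1)\le2\tau+B$, where $B=C(\rho+\varepsilon T(t))$. The splitters of each scale $r$ have total frequency at least $c$. Therefore $\dot\tau\ge c\,r\,e^{-r(2\tau+B)}$ on $[0,t]$. Integrating gives $e^{r(2\tau(t)+B)}\ge1+2cr^2t$. By concavity of the logarithm,
$$H\le C(R+\varepsilon T).\tag{5}$$

Let $V$ consist of the projections of all neurons onto $\operatorname{span}(e_1,\dots,e_4)$. In $\frac d{dt}\frac12|V|^2$, a splitter contributes $O(\varepsilon Tr_x\lambda_x)$. Every other point contributes $\lambda_xq_x+O(\varepsilon Tr_x\lambda_x)$.

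For such a point, of scale $r$, split $[0,t]$ according to whether $q_x\le rH_r$. Where this holds, $\lambda_xq_x\le Hr\lambda_x$. Elsewhere, $\lambda_x\le p_x/(1+r^2t)$ and $q_x\le CrT(t)$. Since $rt/(1+r^2t)\le H_r$,
$$\int_0^t\lambda_xq_x\le H\int_0^tr\lambda_x+Cp_xTH.$$
Summing over the points and using (5),
$$|V|^2\le C(\rho^2+\varepsilon T^2+TH)\le C(RT+\varepsilon T^2).$$

On the other hand, $\frac d{dt}\langle w_j-u_j\rangle\cdot w^\circ\ge2\alpha\dot Y$ and $\|w^\circ\|\le3/\gamma$. So $\gamma Y\le C(|V|+\rho)$, and therefore $\gamma^2T^2\le C(RT+\varepsilon T^2)$. As $\varepsilon=\gamma^6$, the last term can be absorbed, which proves the first claim. Now (5) gives $\log(1+t)\le CR$, which proves the second. ∎

In particular, $\varepsilon T\le C\gamma^4R$. Define
$$\Gamma=M^{-5}\rho+M^{-1}\tau,\qquad D^2=\big\langle\|g_j-\tilde g_j\|^2+\|h_j-\tilde h_j\|^2\big\rangle,\qquad\Delta_a=N(a)-F_a(\tau),$$
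and let $\bar\mu=\dot\tau/|A|$. Note that $D(0)=0$ and $|\Delta_a|\le2D$. By (4), both $\|g_j-\tilde g_j\|$ and $\|h_j-\tilde h_j\|$ are at most $2\tau+C\varepsilon T$.

Say that $j$ is *in place* if, for every $a$, both $g_j\cdot a$ and $w_j\cdot(a+\varepsilon e_1)$ are nonzero and have the sign of $\theta_j\cdot a$. Good indices are in place at time zero. Let $t_1\in(0,\infty]$ be the first time at which some good index is not in place. We work on $[0,t_1)$.

**An inequality for $D$.** By (2), $\frac d{dt}\tilde g_j=\bar\mu\sum_a\sigma'(\theta_j\cdot a)a$. Thus, for good $j$,
$$\frac d{dt}\frac12\|g_j-\tilde g_j\|^2\le\sum_a(\mu_a-\bar\mu)\big[\sigma(g_j\cdot a)-\sigma(\tilde g_j\cdot a)\big]+C\varepsilon T\dot Y.$$
For the other indices, the same inequality holds after adding $4\|g_j-\tilde g_j\|\dot\tau$ on the right, since all slopes are at most 1.

For the $u$ neurons, write $\frac d{dt}\tilde h_j=-\bar\mu\sum_a\tilde s_{ja}a$ with $\tilde s_{ja}\in\partial\sigma(\tilde h_j\cdot a)$. Convexity of $\sigma$ gives
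$$\tilde s_{ja}(h_j-\tilde h_j)\cdot a\ \le\ \sigma(h_j\cdot a)-\sigma(\tilde h_j\cdot a)\ \le\ s'_{ja}(h_j-\tilde h_j)\cdot a+2\varepsilon|u_j\cdot e_1|.$$
Hence
$$\frac d{dt}\frac12\|h_j-\tilde h_j\|^2\le-\sum_a(\mu_a-\bar\mu)\big[\sigma(h_j\cdot a)-\sigma(\tilde h_j\cdot a)\big]+2\varepsilon|u_j\cdot e_1|\dot\tau+C\varepsilon T\dot Y.$$
Averaging over $j$ and using (I2),
$$\frac d{dt}\frac{D^2}2\le\sum_a(\mu_a-\bar\mu)\Delta_a+CM^{-4}\tau\dot\tau+C\varepsilon T\dot T.\tag{6}$$

**The feedback term.** We have
$$\sum_a(\mu_a-\bar\mu)\Delta_a=\frac1{|A|}\sum_{(a,a'):\,\Delta_a>\Delta_{a'}}(\mu_a-\mu_{a'})(\Delta_a-\Delta_{a'}).$$
If $\Delta_a-\Delta_{a'}<2M^{-8}R$, the summand is at most $2M^{-8}R\mu_a$.

Otherwise, (I3) and Lemma C.1 give $N(a+\varepsilon e_1)\ge N(a'+\varepsilon e_1)$. Since $\lambda_x$ decreases with the margin and the sample is regular, $\mu_{a'}\ge(1-M^{-2})\mu_a$. The summand is then at most $4M^{-2}D\mu_a$.

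So the feedback term is at most $(2M^{-8}R+4M^{-2}D)\dot\tau$. Let $D_*(t)$ be the maximum of $D$ on $[0,t]$. Integrating (6) yields
$$D_*^2\le C\big(M^{-2}\tau D_*+M^{-8}R\tau+M^{-4}\tau^2+\varepsilon T^2\big).$$
Now $\tau\le M\Gamma$, $R\le M^5\Gamma$ and $\varepsilon T^2\le C\gamma^2R^2$. Therefore
$$D\le C\Gamma/M.\tag{7}$$

**Individual neurons.** Take two good neurons that start in the same sector of some plane. In that plane they receive the same force from the splitters and have the same reference displacement. So their vectors $g_j-\tilde g_j$ differ there by $O(\varepsilon T)$. Each sector contains at least $k/(2M)$ good neurons. Hence, for every good $j$,
$$\|g_j-\tilde g_j\|\le C(\sqrt M\,D+\varepsilon T)\le C\Gamma/\sqrt M.\tag{8}$$
Also $\varepsilon|w_j\cdot e_1|\le\varepsilon(M^2\rho+2T)\le\Gamma/M$. In contrast, $\tilde g_j\cdot a$ has the sign of $\theta_j\cdot a$, and
$$|\tilde g_j\cdot a|\ge M^{-5}\rho+2\kappa\tau/M\ge\kappa\Gamma.$$
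If $t_1$ were finite, these bounds would hold at $t_1$ by continuity, and every good index would still be in place. So $t_1=\infty$, and (7) and (8) hold at all times. ∎

## D Proof of Theorem 6.1

### D.1 The Limit Network

We need the KKT conditions of Lyu and Li (2020). We derive them directly, so that the multipliers inherit the bound of Lemma C.1.

By that lemma, the integrals over $[0,t]$ of $\lambda_x$, $\lambda_xs_{jx}$ and $\lambda_xs'_{jx}$, divided by $\tau(t)$, stay bounded as $t\to\infty$. Choose a sequence of times tending to infinity along which they all converge. By (1), $W(t)/\tau(t)$ converges along this sequence to some $W^\infty$. By (8), $W^\infty\ne0$. So $W^\infty$ is a positive multiple of the limit direction in Lemma A.1, and it suffices to show that $N_{W^\infty}(x_\theta)>0$.

Let $q\ge0$ be the smallest margin of $W^\infty$ on the sample. We make two observations.

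- If a preactivation of $W^\infty$ is nonzero, the corresponding slope along the flow is eventually constant.
- Suppose that $x$ has margin greater than $q$ under $W^\infty$, and $x_0$ has margin $q$. Then $q_x(t)-q_{x_0}(t)\to\infty$, and $q_{x_0}(t)\ge0$ eventually. So $\lambda_x/\lambda_{x_0}\to0$, and $\int_0^t\lambda_x=o(\tau(t))$.

**From now on, all symbols refer to $W^\infty$.** We have obtained multipliers $\lambda_x\ge0$ and slopes $s_{jx}\in\partial\sigma(w_j\cdot x)$, $s'_{jx}\in\partial\sigma(u_j\cdot x)$ such that
$$w_j=\sum_x\lambda_xy_xs_{jx}x,\qquad u_j=-\sum_x\lambda_xy_xs'_{jx}x,\qquad\lambda_x>0\Rightarrow q_x=q.\tag{9}$$
Moreover, $\sum_a\mu_a=1$ and $\sum_xr_x\lambda_x\le C\gamma^{-2}$. Every neuron thus has norm $O(\gamma^{-2})$, and
$$g_j=\sum_a\mu_as_{ja}a+O(\gamma^4),\qquad h_j=-\sum_a\mu_as'_{ja}a+O(\gamma^4).\tag{10}$$
In particular, $\|g_j\|,\|h_j\|\le2$. By (8),
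$$\|g_j-\kappa\theta_j\|\le CM^{-3/2}\quad\text{for good }j.\tag{11}$$

The limit of $F_a(\tau)/\tau$ is $\kappa\langle\sigma(\theta_j\cdot a)\rangle$. By (2), its mean over $a$ is $18\kappa^2$. So (I3) and (7) give $N(a+\varepsilon e_1)=18\kappa^2+O(M^{-2})$ for every $a$. Some splitter has a positive multiplier, and $\delta$ is the smallest scale. Therefore
$$Q:=q/\delta=18\kappa^2+O(M^{-2})\in[c,\kappa],\qquad q\le\gamma^2\varepsilon.\tag{12}$$

### D.2 The Splitters Cancel the Linear Part

**Lemma D.1.** *We have $\|\langle g_j\rangle\|=O(\gamma^2)$, and $\|h_j\|=O(\gamma^2)$ for every $j$.*

*Proof.* Let $\bar g=\langle g_j\rangle$, $\bar h=\langle h_j\rangle$ and $m=\bar g-\bar h$. Since $\sigma(t)-\sigma(-t)=(1+\alpha)t$, we have $N(a)-N(-a)=(1+\alpha)\,m\cdot a$.

If $\mu_a>0$, then $N(a+\varepsilon e_1)\le N(-a+\varepsilon e_1)$ by (9), so $m\cdot a\le C\gamma^4$. By (10),
$$\|m\|^2=\sum_a\mu_a\langle s_{ja}+s'_{ja}\rangle\,m\cdot a+O(\gamma^4)\le C\gamma^4.$$

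Next, fix an index $i$. We have $s'_{ia}h_i\cdot a=\sigma(h_i\cdot a)+O(\gamma^4)$ and $\sigma(h_i\cdot a)\ge\langle s_{ja}\rangle\,h_i\cdot a$. Using both equations in (10),
$$\|h_i\|^2\le-h_i\cdot\bar g+C\gamma^4.\tag{13}$$
Averaging over $i$ gives
$$\|\bar h\|^2\le-\|\bar h\|^2-\bar h\cdot m+C\gamma^4\le\|m\|^2/4+C\gamma^4.$$
So $\bar h$ and $\bar g$ are $O(\gamma^2)$, and (13) gives $\|h_i\|=O(\gamma^2)$. ∎

### D.3 The Anchors

Let $Z_1,Z_2,Z$ be the values of $r_x\lambda_x$ for the three anchors. By (9),
$$w_j\cdot e_1=Z_1s+O(\varepsilon+\gamma^3Z),\qquad u_j\cdot e_1=-Z_1s'+O(\varepsilon+\gamma^3Z),$$
where $s,s'$ are the slopes of these neurons at the first anchor. The errors are $O(\gamma)$. Since $N(e_1)\ge Q\ge c$, we get $Z_1\ge c$.

So every $w_j$ is positive on $e_1$, every $u_j$ is negative on it, and $N(e_1)=Q$ by (9). Up to $O(\varepsilon+\gamma^3Z)$, this gives
$$w_j\cdot e_1=\frac Q{1+\alpha^2},\qquad u_j\cdot e_1=-\frac{\alpha Q}{1+\alpha^2}.$$
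The same holds for $e_2$ with $w$ and $u$ exchanged. Hence, up to the same error, $w_j\cdot o=Q$ and $u_j\cdot o=0$.

Let $s_j,s'_j$ be the slopes at the third anchor. For a sampled target, write $\lambda_\theta,s_{j\theta},s'_{j\theta}$ for its multiplier and slopes. Sums over $\theta$ run over sampled targets. Put $\Lambda=\sum_\theta\lambda_\theta$ and $b=Z-\Lambda$. The $e_3$ coordinates of $w_j$ and $u_j$ are
$$b_j=Zs_j-\sum_\theta\lambda_\theta s_{j\theta},\qquad b'_j=\sum_\theta\lambda_\theta s'_{j\theta}-Zs'_j.\tag{14}$$
Their $e_4$ coordinates are $\gamma Zs_j$ and $-\gamma Zs'_j$. With $\xi=\gamma^2\varepsilon+\gamma^4Z$, Lemma D.1 and the calculation above give, for every cell $\theta$,
$$\begin{aligned}w_j\cdot x_\theta&=b_j-\varepsilon g_j\cdot\theta,&\quad w_j\cdot z&=b_j+\gamma^3Q+\gamma^2Zs_j+O(\xi),\\u_j\cdot x_\theta&=b'_j+O(\gamma^2\varepsilon),&\quad u_j\cdot z&=b'_j-\gamma^2Zs'_j+O(\xi).\end{aligned}\tag{15}$$
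The margin conditions are
$$N(z)\ge(\gamma^3+\varepsilon)Q,\qquad N(x_\theta)\le-q\ \text{ for sampled }\theta,\tag{16}$$
with equality whenever the corresponding multiplier is positive. Recall that $\varepsilon=\gamma^6$.

**Step 1: $Z\ge c\gamma^4$.** We may assume $Z\le\gamma^4$, so that $\xi=O(\gamma^2\varepsilon)$. By (14), $b_j\le Z-\alpha\Lambda$ and $b'_j\ge\alpha\Lambda-Z$. If $\alpha\Lambda>Z$, a target with a positive multiplier gives
$$-q=N(x_\theta)\le-(\alpha\Lambda-Z)+C\varepsilon.$$
In either case $\Lambda\le C\gamma^4$. Hence $|b_j|\le C\gamma^4$, and (15) shows that $w_j\cdot z>0$ for all $j$.

Take any sampled $\theta$. Using (15), Lemma D.1 and $t\le\sigma(t)$,
$$(\gamma^3+\varepsilon)Q\le N(z)\le N(x_\theta)+\gamma^3Q+2\gamma^2Z+O(\gamma^2\varepsilon).$$
Since $N(x_\theta)\le0$, we get $\gamma^2Z\ge c\varepsilon$, as claimed.

It follows that $\xi=O(\gamma^4Z)$, which is negligible compared with $\alpha\gamma^2Z$. So (15) gives $w_j\cdot z>w_j\cdot x_\theta$ and $u_j\cdot z<u_j\cdot x_\theta$. By monotonicity of the slopes,
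$$s_j\ge s_{j\theta},\qquad s'_j\le s'_{j\theta}.\tag{17}$$

**Step 2: $b\ge-C\varepsilon$, and $s_j=1$ for all $j$.** Suppose $b<0$. By (14) and (17), $b'_j\ge\alpha|b|$.

If $w_j$ is positive on all sampled targets, then $b_j\le b<0$. Otherwise $b_j\le C\varepsilon$ by (15). As $\Lambda>0$, some target satisfies $-q=N(x_\theta)\le C\varepsilon-\alpha|b|$. This proves $b\ge-C\varepsilon$.

Now (14) and (17) give $b_j\ge s_jb\ge-C\varepsilon$. So $w_j\cdot z>0$ and $s_j=1$. Thus
$$b_j=b+\sum_\theta\lambda_\theta(1-s_{j\theta})\ge b.\tag{18}$$

**Step 3: there is $\theta^*$ with $N(x_{\theta^*})=-q$ and $w_j\cdot x_{\theta^*}\ge0$ for all $j$.** If $\Lambda\le\alpha Z$, then $b_j\ge(1-\alpha)Z$ and $b'_j\le0$. Every target would then have $N(x_\theta)\ge(1-\alpha)Z-C\varepsilon>0$, contradicting (16).

So $\Lambda>\alpha Z$, and some sampled $\theta^*$ has $\lambda_{\theta^*}\ge\Lambda/K\ge c\gamma^5$. In particular, $N(x_{\theta^*})=-q$. If $w_j\cdot x_{\theta^*}<0$, then (18) gives $b_j\ge c\gamma^5-C\varepsilon$. By (15) this implies $w_j\cdot x_{\theta^*}>0$, a contradiction.

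By (3), (15) and Lemma D.1, every cell $\theta$ satisfies
$$N(x_\theta)=\langle b_j\rangle-\langle\sigma(b'_j)\rangle+(1-\alpha)\langle(-w_j\cdot x_\theta)_+\rangle+O(\gamma^2\varepsilon).$$
Taking $\theta=\theta^*$ and using (12), we find
$$\langle b_j\rangle=\langle\sigma(b'_j)\rangle+O(\gamma^2\varepsilon).\tag{19}$$
Therefore, for every cell $\theta$,
$$N(x_\theta)=(1-\alpha)\langle(-w_j\cdot x_\theta)_+\rangle+O(\gamma^2\varepsilon).\tag{20}$$

**Step 4: $b\le2\kappa\varepsilon$.** Since $Z>0$, the first condition in (16) is an equality. By Steps 2 and 3, Lemma D.1 and $u_j\cdot z<u_j\cdot x_{\theta^*}$,
$$(\gamma^3+\varepsilon)Q=N(z)\ge N(x_{\theta^*})+\gamma^3Q+\gamma^2Z-O(\xi).$$
So $\gamma^2Z\le\varepsilon Q+O(\gamma^2\varepsilon)$, and $\xi=O(\gamma^2\varepsilon)$.

We may assume $b>0$. If $u_j\cdot z>0$, then $s'_j=1$ and $b'_j\le-b<0$. Otherwise (15) gives $b'_j\le\varepsilon Q+O(\gamma^2\varepsilon)$. By (18), (19) and (12),
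$$b\le\langle b_j\rangle\le\varepsilon Q+O(\gamma^2\varepsilon)\le2\kappa\varepsilon.$$

### D.4 Unsampled Targets Are Misclassified

Let $\theta$ be covered and unsampled, and let $j$ be good with $\theta_j=\theta$. By (2) and (11), $g_j\cdot\theta\ge17\kappa$. For any $\theta'\ne\theta$,
$$g_j\cdot(\theta-\theta')\ge\frac\kappa2\|\theta-\theta'\|^2-CM^{-3/2}\|\theta-\theta'\|\ge\frac{4\kappa}{M^2}.$$
There are two cases.

- If $w_j$ is positive on every sampled target, then $b_j=b$ by (18). By Step 4, $w_j\cdot x_\theta\le-15\kappa\varepsilon$.
- Otherwise $w_j\cdot x_{\theta'}\le0$ for some sampled $\theta'$. Then $w_j\cdot x_\theta\le-\varepsilon g_j\cdot(\theta-\theta')\le-4\kappa\varepsilon/M^2$.

There are at least $k/(2K)$ such indices. Since $\gamma=1/K$ and $K=M^{18}$, (20) gives
$$N(x_\theta)\ge\frac{2(1-\alpha)\kappa\varepsilon}{KM^2}-\frac{C\varepsilon}{K^2}>0.\qquad∎$$

## E Proof of Theorem 4.1

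**The distribution.** Let $J=\lfloor d/40\rfloor$, $n_1=n/J$ and $\beta_0=\beta^2/28$. Let $M$ be the largest multiple of 4 with
$$K=M^{18}\le\min\{\beta_0k,\ n_1^2\}.$$
If the constant in the theorem is small enough, then $M$ is sufficiently large and $K\ge\frac12\min\{\beta_0k,n_1^2\}$.

Place a copy of the construction in each of $J$ disjoint blocks of 40 coordinates. Put
$$P=\min\{1-\beta/2,\ \beta_0K/n_1\}.$$
To draw from $\mathcal D$, choose a block uniformly. Within it, draw a uniform target with probability $P$, a uniform splitter with probability $(1-P)/2$, and a uniform anchor otherwise. The sum of the block teachers is a linear teacher of norm at most $3\sqrt JK^{15}\le\sqrt d\,k^{15}$.

The loss is a sum of functions of disjoint blocks of coordinates. After a constant rescaling of time, each block therefore follows gradient flow on its own subsample. So Theorems 5.4 and 6.1 apply block by block.

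**Regularity of a block.** The count of each splitter is binomial with mean $n_1(1-P)/(108M)\ge cM^8$, since $n_1\ge M^9$. By Chebyshev's inequality and a union bound, all these counts are within a factor $1\pm M^{-2}/2$ of their mean, except with probability $O(M^{-3})$.

Except with probability $O(1/M)$, the block also receives at most $3n_1/2$ points, including all three anchors and at least one target. Its sample is then regular. Together with Lemma 5.3, this shows that a block has a regular sample and a regular initialization with probability $1-O(1/M)$.

**Counting errors.** Call a target *lost* if its block has a regular sample and initialization, its cell is covered, and it is not sampled. This event depends only on $S$ and $G$.

A given target is sampled with probability at most $n_1P/K\le\beta_0$. The number of good neurons in its cell is binomial with mean at least $3k/(4K)$. By Chebyshev's inequality, the cell is uncovered with probability at most $12K/k\le12\beta_0$.

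So each target is lost with probability at least $1-14\beta_0=1-\beta^2/2$. By Markov's inequality, with probability at least $1-\beta$, a fraction at least $1-\beta/2$ of all targets is lost. We verify the three claims on this event.

Claim 1 is Lemma A.1.

For Claim 2, some regular block has at least $K/2$ covered cells. By Theorem 5.4, good neurons in different cells always have different sign patterns on its splitters, all of which are sampled. Finally, $K\ge c\min\{k,(n/d)^2\}$.

For Claim 3, Theorem 6.1 shows that every lost target is eventually misclassified. Therefore
$$\liminf_{t\to\infty}\operatorname{err}(W(t))\ge P\Big(1-\frac\beta2\Big)\ge\min\Big\{1-\beta,\ \frac{\beta_0^2k}{4n_1},\ \frac{\beta_0n_1}4\Big\}.$$
The last entry exceeds 1, and $1/n_1\ge d/(80n)$. This proves the claim. ∎

## F Proof of Proposition 4.2

Fix $2n$ labeled points. By Sauer's lemma, each neuron has at most $(2n+1)^d$ activation patterns on them. Once all $2k$ patterns are fixed, the outputs are linear in the $2kd$ weights, which leaves at most $(2n+1)^{2kd}$ error patterns. So there are at most $(2n+1)^{4kd}$ error patterns in total.

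For $\eta\ge8/n$, the double-sample bound of Blumer et al. (1989) states that a consistent hypothesis with error above $\eta$ exists with probability at most $2\cdot2^{-\eta n/2}$ times this number of patterns. Solving for $\eta$ proves the claim. ∎
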